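\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\title{Mesh-independent Monotonicity Barriers for Finite Element
Discretizations of Low-order Riesz Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On uniform meshes of an interval, the linear finite element (FE) stiffness matrix of the Riesz
derivative of order $2\beta<1$ is known to be an M-matrix exactly when $\beta\ge\beta_0\approx0.237$.
We study how much is gained by a free choice of the mesh.
Firstly, we prove that for $\beta<\beta_0$ every M-matrix mesh has an element of relative length at
least $c(\beta_0-\beta)^{1/2}$, and that this order is attained.
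Secondly, for a constant load, the best energy error over M-matrix meshes with at most $M$ elements
is shown to have exact order $1$, $M^{-1/2}$ or $M^{\beta-2}$ according as $\beta<\beta_0$,
$\beta=\beta_0$ or $\beta>\beta_0$.
Finally, we treat the discrete maximum principle for $(-\Delta)^\beta$ with $\beta\le10^{-3}$ on
arbitrary planar triangulations, with no shape regularity. If linear elements on $N$ triangles satisfy
it, then the mesh size is at least $c/\ln N$, and no nonzero smooth solution is approximated in $L^2$
faster than $N^{-\delta}$, where $\delta=\min\{0.34,4/\ln(1/\beta)\}$. This is slower than
approximation by piecewise constants.

\medskip\noindent
\textbf{Keywords:} fractional advection diffusion equations, finite element, M-matrix,
discrete maximum principle, nonuniform mesh, lower bound

\noindent\textbf{MSC:} 35R11, 35B50, 65N30, 65N50
\end{abstract}

\section{Introduction}

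Fractional advection diffusion equations describe concentrations, so one would like their
discretizations to respect signs. The usual certificate is the M-matrix property, which gives a
discrete maximum principle (DMP) and also underlies the classical theory of algebraic multigrid (AMG).
For the Laplacian this is a matter of meshing. Linear finite elements (FE) satisfy the DMP on suitable
triangulations \cite{CR}, although not on all of them \cite{DDS}.

Yue, Xu, Shu, Liu and Bu \cite{Y} considered the multi-term equation
\begin{equation}\label{model}
 \sum_{i=0}^s a_i\,{}_0^CD_t^{\alpha_i}u
 =K_1\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}
 +K_2\frac{\partial^{2\gamma}u}{\partial|x|^{2\gamma}}+f,
 \qquad 0<\beta<\tfrac12<\gamma<1,
\end{equation}
on a bounded interval $\Omega$ with zero boundary values, where $0<\alpha_i<1$, $a_i\ge0$ and
$a_0,K_1,K_2>0$. Up to a positive factor, a step of length $\tau$ of their time-space FE scheme has
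the matrix
\begin{equation}\label{matrix}
 \mathcal A=\sigma M_h+K_1A_h^\beta+K_2A_h^\gamma,\qquad
 \sigma=2\sum_{i=0}^s\frac{a_i\tau^{-\alpha_i}}{\Gamma(3-\alpha_i)},
\end{equation}
with the mass matrix $M_h$ and the stiffness matrices $A_h^\beta$, $A_h^\gamma$. They found that on
uniform meshes $A_h^\beta$ is an M-matrix if and only if $\beta\ge\beta_0$, where
$\beta_0\approx0.237$ is the root of $3^{3-2\beta}-2^{5-2\beta}+7$ in $(0,1/2)$. Their AMG analysis
assumes step size restrictions that make $\mathcal A$ an M-matrix.

Several later works bear on this threshold. Liu et al.\ \cite{LSWY} characterized diagonal dominance
on uniform meshes and built schemes preserving the maximum principle above the same threshold. They
left open the construction of such schemes for the integral fractional Laplacian in several
dimensions. Chen et al.\ \cite{CSW} computed the stiffness matrix on nonuniform meshes of an
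interval. Han and Wu \cite{HW} designed a monotone discretization outside the Galerkin framework.
Recently, Li and Wu \cite{LW} proved almost $L^\infty$-stability of the Ritz projection for
$\beta\le1/2$ on quasi-uniform meshes, which does not concern signs. Loss of positivity through the
mass matrix was studied for subdiffusion by Jin et al.\ \cite{JLTZ}. We know of no earlier obstruction
for Riesz derivatives that holds for all meshes.

Our aim is to find out whether a better mesh removes the restrictions of \cite{Y}. The question is a
real one, since for every $\beta\in(0,1/2)$ some meshes with arbitrarily many elements give an M-matrix
(Example~\ref{ex}). The answers are as follows.
\begin{itemize}
\item On an interval, arbitrarily fine M-matrix meshes for $A_h^\beta$ exist only if
$\beta\ge\beta_0$. We determine the orders of the smallest mesh size and of the best error for a
constant load (Theorems~\ref{t1} and~\ref{t3}). For $\beta\ne\beta_0$, fine nonuniform meshes need
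asymptotically as many elements as uniform ones to make $\mathcal A$ an M-matrix (Theorem~\ref{t2}).
\item For the operator $(-\Delta)^\beta+\sigma$, asking only for the DMP does not remove the barrier
when $\beta$ is small. For linear elements we prove this for $\beta\le1/25$ on an interval
(Theorem~\ref{t4}) and for $\beta\le10^{-3}$ in the plane. There, mesh size $h$ requires exponentially
many triangles in $1/h$ (Theorem~\ref{t5}), and the attainable order of convergence tends to zero with
$\beta$ (Theorem~\ref{t6}).
\end{itemize}

Section 2 collects the analytic tools and the properties of the matrix entries. Section 3 deals with
the M-matrix property and section 4 with the DMP. Section 5 lists what remains open.

We write $X\lesssim Y$ for $X\le CY$ with $C$ independent of the mesh, and $X\simeq Y$ when the
reverse inequality holds as well. The largest diameter of an element is denoted by $h$.

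\section{FE matrices on arbitrary meshes}

We first recall the fractional energy and prove an estimate that is used throughout. Then we describe
how the minor diagonal depends on the mesh.

\subsection{Preliminaries on the fractional energy}

Functions are extended by zero outside $\Omega\subset\mathbb R^d$, and $(\cdot,\cdot)$ is the $L^2$
product. For $0<\mu<1$ the form of $(-\Delta)^\mu$ on $H^\mu(\mathbb R^d)$ is (see \cite{DPV})
\[
 B_\mu(u,v)=\frac1{(2\pi)^d}\int|\xi|^{2\mu}\hat u\,\overline{\hat v}\,d\xi
 =\frac{C_{d,\mu}}2\iint\frac{(u(x)-u(y))(v(x)-v(y))}{|x-y|^{d+2\mu}}\,dx\,dy,
\]
where $\hat u(\xi)=\int u\,e^{-ix\cdot\xi}dx$ and $C_{d,\mu}>0$. Put $|v|_\mu^2=B_\mu(v,v)$. The second
expression gives
\begin{equation}\label{sign}
 B_\mu(u,v)=-C_{d,\mu}\iint\frac{u(x)v(y)}{|x-y|^{d+2\mu}}\,dx\,dy\le0
 \qquad\text{if }u,v\ge0\text{ and }uv=0\text{ a.e.}
\end{equation}
Testing a $C^2$ function $w$ on an open interval $J$ with the second derivative of a rescaled
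nonnegative bump shows that
\begin{equation}\label{curv}
 \int_Jw^2\gtrsim|J|^5\inf_J|w''|^2
\end{equation}
with an absolute constant.

The next lemma says that, for small $\beta$, the operator acts on a single bump almost as a multiple of
the identity.

\begin{Lemma}\label{bump}
Let $0<\beta<1/2$ and $\Lambda=4/(\pi(1-4\beta^2))$. Let $w\ge0$ on $\mathbb R$ be first nondecreasing
and then nonincreasing, with $w\le A$ and $\int w\le Al$. Put $X=\Lambda A^2l\,(2/l)^{2\beta}$. Then
$|w|_\beta^2\le X$, and
\[
 \big|B_\beta(w,v)-(2/l)^{2\beta}(w,v)\big|\le\sqrt8\,\beta X^{1/2}|v|_\beta
 \qquad\text{for all }v\in H^\beta(\mathbb R).
\]
\end{Lemma}

\begin{proof}
The total variation of $w$ is at most $2A$. Hence $|\hat w(\xi)|\le Al\min\{1,1/t\}$ with $t=l|\xi|/2$,
and
\[
 |w|_\beta^2\le\frac2\pi A^2l\,(2/l)^{2\beta}\int_0^\infty t^{2\beta}\min\{1,t^{-2}\}\,dt=X.
\]
In the same way,
\[
 \frac1{2\pi}\int\frac{\big(|\xi|^{2\beta}-(2/l)^{2\beta}\big)^2}{|\xi|^{2\beta}}|\hat w|^2d\xi
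 \le\frac2\pi A^2l\,(2/l)^{2\beta}\cdot2\int_0^1(t^\beta-t^{-\beta})^2dt=8\beta^2X.
\]
The second assertion now follows from the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Characterizations of the minor diagonal}

Let $x_0<\dots<x_M$, $M\ge2$, be any mesh of an interval $\Omega$, with lengths $h_i=x_i-x_{i-1}$ and
hat functions $\phi_1,\dots,\phi_{M-1}$. The element $(x_{i-1},x_i)$ is called \emph{inner} if
$2\le i\le M-1$. Set $A_h^\mu=(B_\mu(\phi_i,\phi_j))$ and $M_h=((\phi_i,\phi_j))$. On uniform meshes
these are the matrices of \cite{Y}.

A symmetric positive definite matrix is an M-matrix exactly when its off-diagonal entries are
nonpositive. By \eqref{sign}, only the entries joining the two ends of an inner element need to be
checked. By scaling they are
\begin{equation}\label{entry}
 (\phi_{i-1},\phi_i)=\frac{h_i}6,\qquad
 B_\mu(\phi_{i-1},\phi_i)=h_i^{1-2\mu}F_\mu\Big(\frac{h_{i-1}}{h_i},\frac{h_{i+1}}{h_i}\Big).
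\end{equation}
Here $F_\mu(p,q)=B_\mu(\phi^p,\psi^q)$, where $\phi^p$ and $\psi^q$ are the hats with nodes $-p,0,1$ and
$0,1,1+q$. Reflection gives $F_\mu(p,q)=F_\mu(q,p)$.

\begin{Lemma}[see \cite{CSW}, Theorem 1]\label{formula}
Let $\mu\ne1/2$, $\nu=3-2\mu$ and $G(y)=((y+p)^\nu-y^\nu)/p-y^\nu+|y-1|^\nu$. Then
\[
 F_\mu(p,q)=\frac{G(0)-G(1)+(G(1+q)-G(1))/q}{2\cos(\mu\pi)\Gamma(4-2\mu)}.
\]
\end{Lemma}

This expression is smooth in $(\mu,p,q)$ for $p,q>0$ and $\mu\in[0,1)\setminus\{1/2\}$. At $p=q=1$ its
numerator is $3^{3-2\mu}-2^{5-2\mu}+7$. A sum of three exponentials has at most two real zeros,
counted with multiplicity, and here they are $\beta_0$ and $1/2$. Consequently
\begin{equation}\label{F11}
 F_\beta(1,1)\simeq\beta_0-\beta\quad(0<\beta\le\beta_0),\qquad
 F_\mu(1,1)<0\quad(\beta_0<\mu<1,\ \mu\ne1/2),
\end{equation}
with absolute constants in the first relation.

\begin{Lemma}\label{mono}
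For $\mu\in(0,1)\setminus\{1/2\}$ we have $\partial_pF_\mu<0$ and $\partial_qF_\mu<0$.
\end{Lemma}

\begin{proof}
For $p'>p$ the function $\phi^{p'}-\phi^p$ is nonnegative, vanishes on $[0,\infty)$, and equals
$(1/p-1/p')|x|$ on $(-p,0)$. By \eqref{sign},
\[
 F_\mu(p',q)-F_\mu(p,q)\le-C_{1,\mu}\Big(\frac1p-\frac1{p'}\Big)
 \int_{-p}^0\int\frac{|x|\,\psi^q(y)}{|x-y|^{1+2\mu}}\,dy\,dx .
\]
Divide by $p'-p$ and let $p'\to p$. Symmetry gives the assertion for $q$.
\end{proof}

Thus long neighbours lower an entry. One long neighbour can even outweigh a short one.

\begin{Example}\label{ex}
Let $0<\beta<1/2$ and $h_{i+1}=qh_i$ for all $i$. Take $p=1/q$ in Lemma~\ref{formula} and let
$q\to\infty$. Then $G(0)\to1$, $G(1)\to\nu-1$ and $G(1+q)=O(q^{\nu-2})=o(q)$. The numerator tends to
$2\beta-1<0$. So, for $q$ large enough depending on $\beta$, the matrix $A_h^\beta$ is an M-matrix for
every $M$.
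\end{Example}

The last element of this mesh does not shrink as $M$ grows. The following lemma will show that such
behaviour is unavoidable below $\beta_0$.

\begin{Lemma}\label{chain}
Let $Q>1$ and $H\ge0$. Suppose that every inner element longer than $H$ has a neighbour at least $Q$
times as long. Then the elements longer than $H$ have total length at most $2Qh/(Q-1)$.
\end{Lemma}

\begin{proof}
Start at an element with $h_i>H$ and keep moving to a neighbour at least $Q$ times as long. The lengths
increase, so the walk never turns back, and it reaches the first or the last element. Hence
$h_i\le(Q^{1-i}+Q^{i-M})h$. Now sum over $i$.
\end{proof}

\section{M-matrix barriers and attainable accuracy}

In this section $\Omega$ is an interval. We bound the mesh size, the number of elements and the error
of meshes with the M-matrix property.

\subsection{Mesh size estimation}

\begin{Theorem}\label{t1}
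Let $H(\beta)$ be the infimum of $h/|\Omega|$ over all meshes for which $A_h^\beta$ is an M-matrix. Then
$H(\beta)=0$ for $\beta_0\le\beta<1/2$, whereas
\[
 H(\beta)\simeq(\beta_0-\beta)^{1/2}\qquad\text{for }0<\beta<\beta_0,
\]
with absolute constants.
\end{Theorem}

\begin{proof}
Uniform meshes give the first assertion. Let $\beta<\beta_0$, $\varepsilon=F_\beta(1,1)>0$ and
$\kappa=-\partial_pF_\beta(1,1)>0$. By smoothness and symmetry there is an absolute constant
$C_0\ge\max\{\varepsilon,\kappa\}$ such that
\[
 |F_\beta(e^{-s},e^t)-\varepsilon+\kappa(t-s)|\le C_0(s^2+t^2),\qquad|s|,|t|\le1.
\]
With $\rho=(\varepsilon/(4C_0))^{1/2}\le1/2$ this yields
\begin{equation}\label{taylor}
 \frac\varepsilon2\le F_\beta(e^{-s},e^t)+\kappa(t-s)\le\frac{3\varepsilon}2,\qquad|s|,|t|\le\rho.
\end{equation}
Put $s_i=\ln(h_{i+1}/h_i)$. By \eqref{entry}, the M-matrix property means that
$F_\beta(e^{-s_{i-1}},e^{s_i})\le0$ for $2\le i\le M-1$.

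Assume this property, and let $t=\pm\rho$. If $s_{i-1}\ge t\ge s_i$, then Lemma~\ref{mono} and
\eqref{taylor} give $F_\beta(e^{-s_{i-1}},e^{s_i})\ge F_\beta(e^{-t},e^t)>0$, which is excluded. The
sequence $(s_i)$ therefore consists of three consecutive, possibly empty, blocks on which
$s_i<-\rho$, $-\rho\le s_i<\rho$ and $s_i\ge\rho$. Within the middle block \eqref{taylor} gives
$s_i-s_{i-1}\ge\varepsilon/(2C_0)=2\rho^2$, so this block has at most $1+1/\rho$ terms. In the outer
blocks the lengths grow geometrically towards the ends of $\Omega$. Thus
\[
 |\Omega|\le h\Big(\frac2{1-e^{-\rho}}+1+\frac1\rho\Big)\lesssim\frac h{\sqrt\varepsilon},
\]
and the lower bound follows from \eqref{F11}.

Since $H(\beta)\le1$, it suffices to prove the upper bound for $\beta$ near $\beta_0$, where
$\kappa\gtrsim1$. Take $M=1+\lfloor\kappa\rho/(2\varepsilon)\rfloor$ and $s_i=2\varepsilon i/\kappa$
for $1\le i<M$. Then $0<s_i\le\rho$, and \eqref{taylor} gives
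$F_\beta(e^{-s_{i-1}},e^{s_i})\le-\varepsilon/2$. Moreover
$\sum_is_i\le\kappa\rho^2/(2\varepsilon)\le1/8$. All lengths agree within the factor $e^{1/8}$, so
$h/|\Omega|\lesssim1/M\lesssim\sqrt\varepsilon$.
\end{proof}

We turn to the full matrix \eqref{matrix}. On a uniform mesh of size $l$ its minor diagonal entries
equal
\[
 \Phi(l)=\frac{\sigma l}6+K_1F_\beta(1,1)\,l^{1-2\beta}+K_2F_\gamma(1,1)\,l^{1-2\gamma}.
\]

\begin{Theorem}\label{t2}
Let $0<\beta<1/2<\gamma<1$, $\beta\ne\beta_0$ and $\sigma,K_1,K_2>0$. Then $\Phi$ has exactly one
positive zero $h_*$, and the following properties hold.
\begin{enumerate}
\item On a uniform mesh with $M\ge3$, $\mathcal A$ is an M-matrix if and only if $M\ge|\Omega|/h_*$.
\item For every $\eta>0$ there is a constant $C$, depending only on $\beta$, $\gamma$ and $\eta$, such
that every mesh for which $\mathcal A$ is an M-matrix satisfies
\[
 M\ge\frac{|\Omega|-Ch}{(1+\eta)h_*}.
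\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $\Phi=\Phi_+-\Phi_-$ by collecting the positive and the negative terms. By \eqref{F11}, each
exponent in $\Phi_+$ exceeds each exponent in $\Phi_-$ by at least $\chi=2\min\{\beta,\gamma-\beta\}$.
So multiplying $l$ by $t>1$ multiplies $\Phi_+/\Phi_-$ by at least $t^\chi$. This gives the unique zero
$h_*$ and property 1. It also gives $\Phi_+(l)\ge(1+\eta)^\chi\Phi_-(l)$ for $l>(1+\eta)h_*$.

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)(1+\eta)^\chi>1+\varepsilon$. Then choose $Q>1$ with
$|F_\mu(Q,Q)/F_\mu(1,1)-1|\le\varepsilon$ for $\mu=\beta,\gamma$. Suppose that an inner element has
length $l>(1+\eta)h_*$ and that both its neighbours are shorter than $Ql$. By Lemma~\ref{mono}, its
entry in $\mathcal A$ is at least $(1-\varepsilon)\Phi_+(l)-(1+\varepsilon)\Phi_-(l)>0$. Hence, if
$\mathcal A$ is an M-matrix, Lemma~\ref{chain} applies with $H=(1+\eta)h_*$. The elements not longer
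than $H$ then cover a length of at least $|\Omega|-2Qh/(Q-1)$, which proves property 2.
\end{proof}

\begin{Remark}
Fix $\beta\ne\beta_0$ and $\gamma$. Along any sequence of M-matrix meshes with $h\to0$ we get
$\liminf Mh_*/|\Omega|\ge1$, however $\tau$, $K_1$ and $K_2$ vary. For $\beta<\beta_0$ we have
$h_*^{2(\gamma-\beta)}\le K_2|F_\gamma(1,1)|/(K_1F_\beta(1,1))$. Apart from a factor $1/2$, this is the
bound imposed in the second class of sufficient conditions of \cite{Y}. The number of elements which
that bound demands is therefore necessary, up to a constant, on all sufficiently fine meshes.
\end{Remark}

\subsection{The best error on M-matrix meshes}

Let $\Omega=(-1,1)$ and $u=(1-x^2)^\beta$, so that $(-\Delta)^\beta u=\Gamma(2\beta+1)$ in $\Omega$
(see, e.g., \cite{CSW}). Let $u_h$ be the linear Galerkin solution of this problem. Denote by
$E_\beta(M)$ the infimum of $|u-u_h|_\beta$ over the meshes with at most $M$ elements for which
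$A_h^\beta$ is an M-matrix.

\begin{Theorem}\label{t3}
The best error behaves as follows.
\begin{enumerate}
\item If $0<\beta<\beta_0$, then $\inf_ME_\beta(M)>0$. Moreover
$\inf_ME_\beta(M)\simeq(\beta_0-\beta)^{1/4}$ as $\beta\uparrow\beta_0$.
\item If $\beta=\beta_0$, then $E_\beta(M)\simeq M^{-1/2}$.
\item If $\beta_0<\beta<1/2$, then $E_\beta(M)\simeq M^{\beta-2}$, with constants depending on $\beta$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $d_i$ be the maximum of $1-|x|$ on $I_i=[x_{i-1},x_i]$. We first show that on every mesh
\begin{equation}\label{err}
 |u-u_h|_\beta^2\simeq\sum_{i=1}^Mh_i^{5-2\beta}d_i^{2\beta-4},
\end{equation}
uniformly for $\beta$ in compact subsets of $(0,1/2)$. Note that
\[
 -u''=2\beta(1-x^2)^{\beta-2}\big(1+(1-2\beta)x^2\big)\simeq(1-|x|)^{\beta-2}.
\]
Let $w=u-u_h$ have mean $\bar w_i$ on $I_i$. Restricting the double integral to the squares
$I_i\times I_i$ gives $|w|_\beta^2\gtrsim\sum_ih_i^{-2\beta}\int_{I_i}(w-\bar w_i)^2$. With
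\eqref{curv} we obtain the lower bound in \eqref{err}.

For the upper bound, let $w_i$ be the nodal interpolation error of $u$ on $I_i$, extended by zero. It
is nonnegative and concave on $I_i$, and $w_i\lesssim h_i^2d_i^{\beta-2}$. Indeed, this is the usual
interpolation estimate if $h_i\le d_i/2$, and otherwise it follows from $w_i\le u\lesssim d_i^\beta$ on
$I_i$. The best approximation property of $u_h$, \eqref{sign} and Lemma~\ref{bump} give
\[
 |u-u_h|_\beta^2\le\Big|\sum_iw_i\Big|_\beta^2\le\sum_i|w_i|_\beta^2
 \lesssim\sum_ih_i^{1-2\beta}\big(h_i^2d_i^{\beta-2}\big)^2 .
\]
This proves \eqref{err}.

Let $\beta\le\beta_0$ and let $A_h^\beta$ be an M-matrix. If a longest element is inner, its ratios
$p,q\le1$ satisfy $0\ge F_\beta(p,q)\ge F_\beta(1,1)\ge0$. Lemma~\ref{mono} forces $p=q=1$, so its
neighbours are longest too. Hence the first or the last element has length $h$. For that element
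$d_i\le h$, and \eqref{err} gives $|u-u_h|_\beta^2\gtrsim h$. Conversely, if all lengths are comparable
with $h$, then $d_i\simeq h\min\{i,M+1-i\}$ and the sum in \eqref{err} is $\simeq h$. Property 1 now
follows from Theorem~\ref{t1} and the mesh built in its proof. Property 2 follows from $h\ge2/M$ and the
uniform mesh.

Let $\beta>\beta_0$. Since $d_i\le1$, the sum in \eqref{err} is at least
$\sum_ih_i^{5-2\beta}\gtrsim M^{2\beta-4}$. By \eqref{F11} we can fix $K$ so large that
$F_\beta(p,p)<0$ for $p=(1+1/K)^{-3}$. Put $n=\lfloor M/2\rfloor$ and take the symmetric mesh of $2n$
elements with $h_i$ proportional to $(i+K)^3$ for $i\le n$. All ratios of neighbouring lengths are at
least $p$, so $A_h^\beta$ is an M-matrix by Lemma~\ref{mono}. For $i\le n$ we have $h_i\simeq i^3/n^4$
and $d_i\simeq i^4/n^4$. The sum in \eqref{err} is therefore
$\simeq n^{-4}\sum_{i\le n}i^{2\beta-1}\simeq M^{2\beta-4}$.
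\end{proof}

\begin{Remark}
The order $1/2$ on uniform meshes and its improvement by grading are well known \cite{AB}. The point of
Theorem~\ref{t3} is the cost of the sign constraint. It costs no order above $\beta_0$, removes the
whole gain from grading at $\beta_0$, and prevents convergence below $\beta_0$.
\end{Remark}

\section{Barriers for the discrete maximum principle}

A matrix may have a nonnegative inverse without being an M-matrix. We now study this weaker property for
the form
\[
 B(u,v)=B_\beta(u,v)+\sigma(u,v),\qquad\sigma\ge0,\qquad\|v\|_B^2=B(v,v),
\]
which corresponds to the limit $K_2=0$ of \eqref{matrix} with $K_1=1$. The domain $\Omega$ is an
interval or a bounded polygon with a conforming triangulation. Let $V_h^k$ be the space of continuous
piecewise polynomials of degree at most $k$ that vanish on $\partial\Omega$.

\begin{Definition}
The space $V_h^k$ satisfies the DMP if, for every $0\le f\in L^2(\Omega)$, the solution
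$u_h\in V_h^k$ of $B(u_h,v)=(f,v)$, $v\in V_h^k$, is nonnegative.
\end{Definition}

For $k=1$ this says that the matrix of $B$ has a nonnegative inverse. Let $x_j$ be an interior vertex,
and define the discrete Green function $g\in V_h^k$ by $B(g,v)=v(x_j)$ for $v\in V_h^k$. Since
$u_h(x_j)=(f,g)$, the DMP implies $g\ge0$. For the piecewise linear hats at $x_j$ and at any other
interior vertex $x_i$ we have
\begin{equation}\label{green}
 B(g,\phi_i)=0,\qquad g(x_j)=\|g\|_B^2,\qquad 1=B(g,\phi_j)\le\|g\|_B\|\phi_j\|_B.
\end{equation}

\subsection{Meshes of an interval}

\begin{Theorem}\label{t4}
Let $\Omega$ be an interval, $0<\beta\le1/25$ and $\sigma\ge0$. If $V_h^1$ satisfies the DMP, then
$h\ge|\Omega|/10$.
\end{Theorem}

\begin{proof}
Suppose that an inner element with ends $x_i,x_j$ has length $H$, and that both its neighbours are
shorter than $5H/4$. Lemma~\ref{bump} applies to $\phi_i$ and $\phi_j$ with $A=1$ and $l=9H/8$. Put
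$\omega=(2/l)^{2\beta}+\sigma$. Then $\|\phi_j\|_B^2\le\Lambda l\omega$. Since $g\ge0$, we have
$(g,\phi_i)\ge Hg(x_j)/6$, and therefore
\[
 0=B(g,\phi_i)\ge\frac{\omega H}6\|g\|_B^2-\sqrt8\,\beta(\Lambda l\omega)^{1/2}\|g\|_B.
\]
By \eqref{green}, $\|g\|_B\ge(\Lambda l\omega)^{-1/2}$. It follows that
$1\le\frac{27}4\sqrt8\,\Lambda\beta$. But $\Lambda<1.282$, so the right side is less than $0.98$. This
contradiction shows that Lemma~\ref{chain} applies with $Q=5/4$ and threshold $0$.
\end{proof}

\subsection{Arbitrary planar triangulations}

In the plane a vertex may belong to any number of arbitrarily thin triangles, so it is no longer enough
to inspect a longest element. We give each triangle a weight for which Lemma~\ref{bump} survives with
constants independent of the shape. Planarity will then force the weights to grow exponentially.

For $\theta\in S^1$ and $y\in\mathbb R$ put $u_{\theta,y}(t)=u(y\theta^\perp+t\theta)$. Let $m$ be the
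multiple of arc length on $S^1$ for which $\int|\xi\cdot\theta|^{2\beta}dm(\theta)=|\xi|^{2\beta}$.
Plancherel's theorem in $y$ gives the standard directional representation (compare \cite{ER})
\begin{equation}\label{slice}
 B_\beta(u,v)=\int_{S^1}\int_{\mathbb R}B_\beta(u_{\theta,y},v_{\theta,y})\,dy\,dm(\theta),
\end{equation}
with the one-dimensional form on the right. For a closed triangle $T$, let $L_T(\theta)$ be the length
of its longest chord in direction $\theta$, and let $W_T(\theta)$ be its width across that direction.
Then $L_TW_T=2|T|$. Set
\[
 \omega_T=\sigma+\int_{S^1}\big(2/L_T(\theta)\big)^{2\beta}dm(\theta),\qquad
 e_T=\omega_T|T|,\qquad\Lambda_2=\frac\Lambda{2-\beta}.
\]

\begin{Lemma}\label{tri}
Let $0<\beta<1/2$. Let $w$ equal a barycentric coordinate on a triangle $T$ and vanish elsewhere. Then
$\|w\|_B^2\le\Lambda_2e_T$, and
\[
 B(w,v)\ge\omega_T(w,v)-\sqrt8\,\beta(\Lambda_2e_T)^{1/2}\|v\|_B
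 \qquad\text{for }0\le v\in H^\beta(\mathbb R^2).
\]
\end{Lemma}

\begin{proof}
Fix $\theta$. Let $l(y)$ be the length of the chord of $T$ at position $y$, and let $A(y)$ be the
maximum of $w$ on it. For $0<t<1$ the set $\{A\ge t\}$ is the projection of the triangle $\{w\ge t\}$,
so it has measure $(1-t)W_T$. The set $\{l/L_T\ge t\}$ has the same measure, because $l$ is a tent
function. H\"older's inequality thus gives
$\int A^2(l/L_T)^{1-2\beta}dy\le W_T\int_0^1t^{3-2\beta}dt$, that is,
\[
 \int\Lambda A^2l\,(2/l)^{2\beta}dy\le\Lambda_2(2/L_T)^{2\beta}|T|.
\]
Apply Lemma~\ref{bump} on each line, and use $(2/l)^{2\beta}\ge(2/L_T)^{2\beta}$ and $wv\ge0$ in the
main term. Integrate as in \eqref{slice}, with the Cauchy-Schwarz inequality for the error term. This
proves both assertions for $\sigma=0$. They persist for $\sigma>0$, since
$(w,w)=|T|/6\le\Lambda_2|T|$ and $|v|_\beta\le\|v\|_B$.
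\end{proof}

By equivalence of norms and affine invariance there is $c_k\ge1$, depending only on $k$, such that
\begin{equation}\label{ck}
 |T|\,P(x)\le12c_k\int_T\lambda P
\end{equation}
for every vertex $x$ of $T$, every barycentric coordinate $\lambda$, and every polynomial $P$ of degree
at most $k$ that is nonnegative on $T$. The linear mass matrix shows that we may take $c_1=1$.

For an exponent $r\in[1/2,1)$ put $z_T=e_T^r$. For a set $\mathcal S$ of triangles put
$z(\mathcal S)=\sum_{T\in\mathcal S}z_T$, and let $\mathcal S^+$ be the set of triangles that share a
vertex with a member of $\mathcal S$.

\begin{Lemma}\label{expand}
Let $0<c_k\beta\le10^{-3}$, and let $V_h^k$ satisfy the DMP. If all vertices of the triangles in
$\mathcal S$ are interior, then
\begin{equation}\label{growth}
 z(\mathcal S)\le\zeta\,z(\mathcal S^+)
\end{equation}
with $\zeta=100c_k\beta^{1-r}$. For $r=1/2$ this also holds with $\zeta=30(c_k\beta)^{1/2}<1$.
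\end{Lemma}

\begin{proof}
Let $Z_i=\sum_{S\ni x_i}z_S$, where $S$ runs over triangles. We first prove that, for distinct interior
vertices $x_i,x_j$ of a triangle $T$,
\begin{equation}\label{local}
 z_T\le\varepsilon(Z_iZ_j)^{1/2},
\end{equation}
with $\varepsilon=15.3c_k\beta^{1-r}$, and also with $\varepsilon=4.66(c_k\beta)^{1/2}$ when $r=1/2$.
Note that $\Lambda_2<0.637$, and put $t=\sqrt8\,\beta$.

Write $\phi_i=\sum_{S\ni x_i}w_S$, where $w_S$ is the restriction of $\phi_i$ to $S$. By \eqref{sign}
and Lemma~\ref{tri}, every partial sum satisfies $\|\sum w_S\|_B^2\le\Lambda_2\sum e_S$. The same
argument at $x_j$ gives $\|\phi_j\|_B^2\le\Lambda_2Z_j^{1/r}$. So the Green function at $x_j$ obeys
\begin{equation}\label{glow}
 \|g\|_B\ge\Lambda_2^{-1/2}Z_j^{-1/(2r)}.
\end{equation}

Call $S\ni x_i$ large if $z_S>t^2Z_i$, and small otherwise. If $T$ is small, then $z_T\le Z_j$ gives
$z_T^2\le t^2Z_iZ_j$, which implies \eqref{local}. So let $T$ be large. Since
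$1/(2r)-1\le0\le1/r-1$, we have
\[
 \sum_{\text{large}}e_S^{1/2}\le Z_i(t^2Z_i)^{1/(2r)-1},\qquad
 \sum_{\text{small}}e_S\le Z_i(t^2Z_i)^{1/r-1}.
\]
Apply Lemma~\ref{tri} with $v=g$ to each large triangle, and the Cauchy-Schwarz inequality to the sum
over the small ones. All main terms are nonnegative. We keep only that of $T$ and bound it by
\eqref{ck} and \eqref{green}. The result is
\begin{align*}
 0=B(g,\phi_i)&\ge\frac{e_T}{12c_k}\|g\|_B^2
 -\Lambda_2^{1/2}\Big[t\sum_{\text{large}}e_S^{1/2}+\Big(\sum_{\text{small}}e_S\Big)^{1/2}\Big]\|g\|_B\\
 &\ge\frac{e_T}{12c_k}\|g\|_B^2-2\Lambda_2^{1/2}t^{1/r-1}Z_i^{1/(2r)}\|g\|_B .
\end{align*}
With \eqref{glow} this gives $e_T\le24c_k\Lambda_2t^{1/r-1}(Z_iZ_j)^{1/(2r)}$. Raising to the power $r$
proves \eqref{local}, because $24c_k\Lambda_2$ and $\sqrt8$ are both at most $15.3c_k$. If $r=1/2$, we
may instead apply Lemma~\ref{tri} to all triangles at $x_i$. The bracket is then $tZ_i$, and we get
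$e_T\le12c_k\Lambda_2tZ_iZ_j$. This gives the second value of $\varepsilon$.

Next we sum \eqref{local}. Let $Z'\le Z''\le Z'''$ be the values of $Z$ at the vertices of
$T\in\mathcal S$. Then
\[
 z_T\le\varepsilon(Z'Z'')^{1/2}\le\frac\varepsilon{\sqrt8}(2Z'+Z'')
 =\frac\varepsilon{\sqrt8}\sum_{\text{edges }x_ix_j\text{ of }T}\min\{Z_i,Z_j\}.
\]
The sum of the minima is estimated as in Chiba and Nishizeki \cite{CN}. The edges of $\mathcal S$ form
a planar graph, so any $n$ of them have at least $n/3$ endpoints. By Hall's theorem each edge can be
assigned to one of its endpoints so that no vertex receives more than three edges. Hence
\[
 \sum_{\text{edges of }\mathcal S}\min\{Z_i,Z_j\}\le3\sum_{\text{vertices of }\mathcal S}Z_i
 \le9z(\mathcal S^+).
\]
An edge lies in at most two triangles, so $z(\mathcal S)\le(18\varepsilon/\sqrt8)\,z(\mathcal S^+)$.
Since $18/\sqrt8<6.37$, both assertions follow.
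\end{proof}

The first consequence holds for every polynomial degree.

\begin{Theorem}\label{t5}
Let $0<c_k\beta\le10^{-3}$ and $\sigma\ge0$, and let the polygon $\Omega$ contain an open disc of radius
$R$. If $V_h^k$ satisfies the DMP on a triangulation with $N$ triangles, then
\[
 N\ge(900c_k\beta)^{1-R/(2h)}.
\]
In particular $h\gtrsim1/\ln N$ for $N\ge2$.
\end{Theorem}

\begin{proof}
We may assume $R>2h$. Take $r=1/2$, $\zeta=30(c_k\beta)^{1/2}$ and $n=\lceil R/h\rceil-2$. Let
$\mathcal S_j$ consist of the triangles that meet the concentric closed disc of radius $jh$. For
$1\le j\le n$ their vertices are interior, and $\mathcal S_j^+\subset\mathcal S_{j+1}$.
Lemma~\ref{expand} gives $z(\mathcal S_1)\le\zeta^nz(\mathcal S_{n+1})$.

Put $\omega=\sigma+m(S^1)(2/h)^{2\beta}$. From $L_T,W_T\le h$ and $L_TW_T=2|T|$ we get
$\omega|T|\le e_T\le\omega h^2$. Therefore
$z(\mathcal S_1)\ge(\sum_{\mathcal S_1}e_T)^{1/2}\ge(\pi\omega h^2)^{1/2}$, while
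$z(\mathcal S_{n+1})\le N(\omega h^2)^{1/2}$. It follows that $N\ge\zeta^{-n}\ge\zeta^{2-R/h}$.
\end{proof}

A lower bound on $h$ does not by itself limit the accuracy, since the long triangles might have
negligible area. The next theorem takes them into account.

\begin{Theorem}\label{t6}
Let $0<\beta\le10^{-3}$, $\sigma\ge0$ and $\delta=\min\{0.34,\,4/\ln(1/\beta)\}$. Let $\Omega$ be a
bounded polygon, and let $u\in C^2(\Omega)\cap C(\overline\Omega)$ vanish on $\partial\Omega$ but not
identically. There is $c=c(u,\Omega,\beta,\sigma)>0$ such that
\[
 E:=\inf_{v\in V_h^1}\|u-v\|_{L^2(\Omega)}\ge cN^{-\delta}
\]
for every triangulation with $N$ triangles on which $V_h^1$ satisfies the DMP.
\end{Theorem}

\begin{proof}
We may assume that $u$ is positive somewhere. For small $\eta>0$ the function $u+\eta|x|^2$ has an
interior maximum. Let $\mathbb D_\rho$ be the closed disc of radius $\rho$ about this point. For some
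$R>0$ we have $\mathbb D_{3R}\subset\Omega$ and $\nabla^2u\le-\eta I$ on $\mathbb D_{3R}$.

We start with a bound on the triangle diameters $h_T$. Let $\mathcal N$ be the set of triangles that
meet $\mathbb D_{2R}$. Shrink $T\in\mathcal N$ about a point of $T\cap\mathbb D_{2R}$ by the factor
$R/\operatorname{diam}\Omega$. The image $T'$ lies in $T\cap\mathbb D_{3R}$. The chords of $T'$ that
are parallel to its longest edge and at least half as long fill half of its height. Applying
\eqref{curv} to $u-v$ on these chords gives $\int_T(u-v)^2\gtrsim|T|h_T^4$. Hence
\begin{equation}\label{diam}
 \sum_{T\in\mathcal N}|T|h_T^4\lesssim E^2.
\end{equation}
In particular $E^2\gtrsim\sum_{\mathcal N}|T|^3\gtrsim N^{-2}$, so we may assume that $N$ is large.
Since $2|T|/\operatorname{diam}\Omega\le L_T\le\operatorname{diam}\Omega$, we also have
\begin{equation}\label{size}
 |T|\lesssim e_T\lesssim|T|^{1-2\beta}.
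\end{equation}

Fix $r$ for which \eqref{growth} holds with $\zeta<1$. Put $n=\lceil2\ln N/\ln(1/\zeta)\rceil$ and
$r'=r(1-2\beta)$. Let $\mathcal L=\{T\in\mathcal N:h_T>R/n\}$. For $0\le j\le n$ let $\mathcal S_j$
consist of the triangles with $h_T\le R/n$ that meet $\mathbb D_{R+jR/n}$. For $j<n$ their vertices lie
in $\mathbb D_{2R}$, and $\mathcal S_j^+\subset\mathcal S_{j+1}\cup\mathcal L$. Iterating \eqref{growth}
and using $z(\mathcal S_n)\lesssim N$, we obtain
\[
 z(\mathcal S_0)\le\zeta^nz(\mathcal S_n)+\frac\zeta{1-\zeta}z(\mathcal L)\lesssim N^{-1}+z(\mathcal L).
\]
By \eqref{diam} the triangles in $\mathcal L$ have total area $\lesssim n^4E^2$. So \eqref{size} and
H\"older's inequality give $z(\mathcal L)\lesssim N^{1-r'}(n^4E^2)^{r'}$. Thus
\begin{equation}\label{upper}
 z(\mathcal S_0\cup\mathcal L)\lesssim N^{-1}+N^{1-r'}E^{2r'}(\ln N)^4.
\end{equation}

On the other hand, the triangles in $\mathcal S_0\cup\mathcal L$ cover $\mathbb D_R$. By \eqref{diam},
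those with $h_T^2>CE$ have total area at most $|\mathbb D_R|/2$ if the constant $C$ is large enough. The
others satisfy $|T|\le CE$, and hence $z_T\gtrsim|T|^r\gtrsim|T|E^{r-1}$. Therefore
$z(\mathcal S_0\cup\mathcal L)\gtrsim E^{r-1}$. As $E\le\|u\|_{L^2(\Omega)}$, this lower bound absorbs
the term $N^{-1}$ in \eqref{upper} for large $N$. We conclude that
\begin{equation}\label{rate}
 E\gtrsim N^{-\delta'}\qquad\text{for every }\delta'>\frac{1-r'}{1-r+2r'}.
\end{equation}

It remains to choose $r$. The value $r=1/2$ is always admissible, and the quotient in \eqref{rate} is
then $(1+2\beta)/(3-4\beta)<0.34$. If $4/\ln(1/\beta)<0.34$, then $\ln(1/\beta)>11.7$, and we take
$r=1-\ln200/\ln(1/\beta)>1/2$. Lemma~\ref{expand} holds with $\zeta=1/2$. The numerator in \eqref{rate}
is at most $1-r+2\beta<5.4/\ln(1/\beta)$, and the denominator exceeds $1.49$. The quotient is therefore
less than $4/\ln(1/\beta)$.
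\end{proof}

\begin{Remark}
For $u$ smooth on $\overline\Omega$, linear elements on quasi-uniform meshes approximate with
$L^2$ error $O(N^{-1})$, and piecewise constants with error $O(N^{-1/2})$. Piecewise constants are
conforming for $\beta<1/2$, and by \eqref{sign} they give an M-matrix on every mesh. So for
$\beta\le10^{-3}$, once the DMP is required, continuous linear elements have a lower order of
approximation than piecewise constants, however the triangulation is adapted to $u$.
\end{Remark}

\section{Conclusion}

The number $\beta_0$ found in \cite{Y} for uniform meshes is the exact threshold for the existence of
arbitrarily fine M-matrix meshes of an interval. For a constant load the best error under this
constraint has three different orders below, at and above it. For small $\beta$ a barrier remains when
only the DMP is required, and it extends to all planar triangulations.

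We do not claim that the constants $1/25$ and $10^{-3}$ or the exponent $\delta$ are sharp. We also do
not know whether the exponentially large triangulations allowed by Theorem~\ref{t5} can actually satisfy
the DMP. The proof of Lemma~\ref{expand} uses planarity, and the case of arbitrary tetrahedral meshes
is open.

\end{document}
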